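# Top-Down Recovery of Latent Trees Beyond the Reach of Bottom-Up Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-down methods for latent tree recovery were introduced to save computation. We show that they can also save data, and we determine by how much. We study a balanced tree with $m$ terminal nodes, whose internal edges have similarity about $\theta$ and whose long terminal edges have similarity about $\sqrt p$. Identifying sibling terminal nodes, the first step of a bottom-up method, takes order $p^{-2}$ samples. We prove that the top split can be recovered from polynomially fewer samples exactly when $2\theta^4>1$. This is a new phase transition, at half the Kesten–Stigum branch length, and we find the optimal sample size on both sides of it up to logarithmic factors. We then give a polynomial-time top-down algorithm that keeps descending the tree while no terminal node can yet be assigned to a side. The better of this algorithm and the bottom-up one attains the exponent of a lower bound that we prove for low-degree polynomials. For large trees with $2\theta^4>1$, this exponent is strictly larger than the information-theoretic one.

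## 1 Introduction

A latent tree model describes observed variables as the terminal nodes of a Markov process on an unknown tree. In phylogenetics these are the sequences of living species. The parts of the tree of greatest interest are often its oldest splits, and a basic question is how many samples are needed to find them.

The sharpest known answers come from methods that work upward from the terminal nodes. Distance methods need a sample size exponential in the depth of the tree [7]. Suppose every edge has similarity at least $\theta$, where $2\theta^2>1$. In this *Kesten–Stigum regime*, reconstructing ancestral states level by level reduces the requirement to $O(\log m)$ samples, for balanced trees [17] and for discretized branch lengths [5, 20]. Maximum likelihood does equally well [21]. All these guarantees concern the whole tree, so they require enough data to identify the pairs of sibling terminal nodes.

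Aizenbud et al. [1] proceed in the opposite direction. Their Spectral Top-Down Recovery (STDR) splits the terminal nodes by the signs of a Fiedler vector, and then recurses. Related guarantees are known for hierarchical block matrices [3] and for species trees [19]. The motivation in [1] is speed, and the sample size proved there is larger than that of bottom-up methods. In hierarchical community detection, bottom-up methods are known to have a statistical advantage [6]. This leaves open whether a top-down method can recover a split of a latent tree that bottom-up methods cannot.

We answer this question for an ancient radiation, in which a period of branching is followed by long terminal edges. This is a classical hard case in phylogenetics [11, 16].

**Contributions and outline.** Write $\theta^2=2^{-\alpha}$, so that $\alpha<1$ is the Kesten–Stigum regime, and let $m_*=p^{-1/(1-\alpha)}$. The number of samples needed to recover the top split is as follows.

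| Regime | Any method ($n_{\rm stat}$) | Polynomial time ($n_{\rm poly}$) |
|---|---|---|
| $1/2\le\alpha<1$ | $p^{-2}$ | $p^{-2}$ |
| $\alpha<1/2,\ m\le m_*$ | $p^{-2}m^{2\alpha-1}$ | $p^{-2}m^{2\alpha-1}$ |
| $\alpha<1/2,\ m>m_*$ | $m_*$ | $\min\{p^{-2},\ m_*(m/m_*)^{\alpha/(2-\alpha)}\}$ |

The value $n_{\rm stat}$ is tight up to logarithmic factors (Theorems 5.2 and 6.1). The value $n_{\rm poly}$ is attained up to a factor $m^\varepsilon$ (Theorem 5.1). Where the two differ, we prove the matching lower bound for low-degree polynomials (Theorem 6.2). This is a standard form of evidence for hardness, but it is not a lower bound against all efficient algorithms.

The main difficulty is the last entry of the table. At that sample size, a terminal node carries too little information about the top of the tree to be assigned to either half, so a recursion on subsets cannot begin. The algorithm of Section 3 recurses on noisy weights instead. It assigns terminal nodes only after it has descended close enough to them. Sections 4 and 5 show that errors do not accumulate on the way.

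Several ingredients are borrowed. The descent is related to the tensor power method [2] and the noisy power method [13]. The merging step uses the rank-one property of clans [14, 1] and the level-by-level scheme of [17]. The low-degree bound uses the cumulant method of [22], with conditioning as in [10]. Gaps of this kind are known for Gaussian mixtures with no hierarchy [9, 4]. The hardness result for latent trees in [18] relies on singular transition matrices, which do not occur here.

## 2 Problem setup

Consider a complete binary tree of hidden nodes with levels $0,\dots,h$, whose root is at level $h$. We write $|u|$ for the level of $u$ and $u^+$ for its parent. The $m=2^h$ nodes of level $0$ are called *tips*. Each tip $i$ is joined by one more edge to an observed terminal node. The *clan* $C_u$ is the set of tips below $u$. The *top split* is the partition into the two clans of level $h-1$.

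We use the two-state Jukes–Cantor model. The root has a uniform state in $\{\pm1\}$. Across an edge of similarity $\sigma$, the state is copied with probability $\sigma$ and otherwise redrawn uniformly. Hidden states are denoted by $z_u$ and observed states by $x_i$. The similarity $S(u,w)=\mathbb E z_uz_w$ is multiplicative along paths, and it agrees with the determinant similarity of [1].

**Definition 1 (radiation).** Fix $0<\alpha<1$, $\theta=2^{-\alpha/2}$, $\xi\in[\theta,1)$ and $\Lambda\ge1$. The model is a *radiation* with parameter $p\in(0,1/4]$ if every edge from a tip to a terminal node has similarity $\sqrt p$, and

$$S(u,u^+)\le\xi,\qquad \Lambda^{-1}\theta^{|u|}\le S(i,u)\le\Lambda\theta^{|u|}\quad\text{for all } i\in C_u. \tag{1}$$

It is *symmetric* if every hidden edge has similarity $\theta$.

The data are $n$ independent samples of $(x_1,\dots,x_m)$. The parameters $\alpha,\xi,\Lambda,p$ are known. The arrangement of the labels and the individual edge similarities are unknown, and an exact molecular clock is not assumed.

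The table in Section 1 defines $n_{\rm stat}$ and $n_{\rm poly}$. We will use the identity

$$m_*(m/m_*)^{\alpha/(2-\alpha)}=p^{-1}(m/p)^{\alpha/(2-\alpha)}. \tag{2}$$

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\alpha,\xi,\Lambda$ and on fixed accuracy parameters, but never on $m$ or $p$. We assume that $m$ is large. "With high probability" means with probability $1-O(1/m)$.

## 3 A top-down approach with soft partitions

### 3.1 The similarity matrix and profiles

Let $y=x/\sqrt p$, and let $S$ be the $m\times m$ similarity matrix of the tips. The covariance of $y$ is $\Sigma=S+(p^{-1}-1)I$. A block of $n$ samples gives the unbiased estimate

$$\hat S=\frac1n\sum_{s=1}^n y^{(s)}y^{(s)T}-(p^{-1}-1)I .$$

We write $\|X\|$ for the $L^2$ norm of a random variable, and $\|c\|_\Sigma=\|\langle c,y\rangle\|$.

**Definition 2 (profile).** The *profile* of a random variable $X$ is the vector $\operatorname{pr}X=(\mathbb E z_iX)_{i\le m}$. In particular, $\operatorname{pr}\langle c,y\rangle=Sc$.

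Two tips whose lowest common ancestor has level $l$ have similarity $\asymp\theta^{2l}$. Since $2\theta^2>1$, every vector $c$ with $|c_i|\le1$ and at most $2^k$ nonzero entries satisfies

$$\|Sc\|_\infty\lesssim(2\theta^2)^k,\qquad \Big\|\sum_i c_iz_i\Big\|\lesssim(2\theta)^k. \tag{3}$$

For a set $A$ of $2^k$ tips, define $M_A=(2\theta)^{-k}\sum_{i\in A}y_i$, and write $M_v=M_{C_v}$. By (3),

$$\|M_A\|^2\lesssim V_k:=1+\frac1{p(2\theta^2)^k}.$$

Let $e_u=(z_u-S(u,u^+)z_{u^+})/\sqrt{1-S(u,u^+)^2}$, with $e_u=z_u$ at the root. These variables form an orthonormal basis of the span $\mathcal H$ of the hidden states. Put $a_u(i)=\mathbb E z_ie_u$ and $X_u=\mathbb E Xe_u$. Then $a_u(i)\asymp\theta^{|u|}$ on $C_u$, $a_u(i)=0$ elsewhere, and

$$z_i=\sum_u a_u(i)e_u,\qquad (\operatorname{pr}X)_i=\sum_u a_u(i)X_u. \tag{4}$$

Order the $e_u$ from the root down, and follow them by the variables $y_i-z_i$. This is a martingale difference sequence, and each term is bounded by a constant times its standard deviation. By Azuma's inequality, every linear combination $X$ of these terms has sub-Gaussian norm $O(\|X\|)$. Bernstein's inequality then gives, for fixed $b,c$ and $1\le L\le n$,

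$$|b^T(\hat S-S)c|\lesssim\|b\|_\Sigma\|c\|_\Sigma\sqrt{L/n}\quad\text{with probability at least }1-2e^{-L}. \tag{5}$$

### 3.2 The partitioning step

Suppose that $\langle b,y\rangle$ approximates $M_v$. Its profile $Sb$ is largest on $C_v$, so an entrywise power of it acts as a soft indicator of $C_v$. We estimate this power by a product of independent estimates. We then run a power iteration weighted by the result, from a start that favors one child of $v$. The start is found by guessing the value of a hidden variable on a constant number of samples. Below, $\circ$ is the entrywise product.

**Algorithm 1 (one top-down pass).** The parameters are a block size $n_0$, a last level $k_0$, and constants $q,t,N$.

1. Let $\mathcal L_h=\{(2\theta)^{-h}\mathbf 1\}$.
2. For $k=h,\dots,k_0+1$, take $N$ fresh samples $y^{(1)},\dots,y^{(N)}$. From fresh blocks of size $n_0$, compute matrices $\hat S_{r,j}$ for $1\le r\le t$ and $0\le j\le q$. For every $b\in\mathcal L_k$ and every $\sigma\in\{-N,\dots,N\}^N$:
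   - Set $\hat g=N^{-1}\sum_s\sigma_sy^{(s)}$.
   - For $r=1,\dots,t$, set
   $$c_r=(2\theta^2)^{-k}\theta^{-qk}\,(\hat S_{r,1}b)\circ\cdots\circ(\hat S_{r,q}b)\circ\hat g, \tag{6}$$
   and then replace $\hat g$ by $\hat S_{r,0}c_r$.
   - Add $c_t$ to $\mathcal L_{k-1}$.
3. Return $\mathcal L_{k_0}$.

### 3.3 The merging step

The next two lemmas, proved in Appendix A, turn such a list into the top split. The first, applied with $k=0$, is the bottom-up algorithm.

**Lemma 3.1.** *Given the clans of a level $k\le h-2$, all clans of higher levels can be found in polynomial time, with high probability, from $O(V_k^2\log m)$ samples.*

**Lemma 3.2.** *There is a constant $\tau_0>0$ with the following property. Let $k\le h-2$ and $W^2\ge V_k$. Suppose that a list of $m^{O(1)}$ vectors contains, for every node $v$ of level $k$, a vector $b$ with*

$$\|b\|_\Sigma\le W,\qquad \|Sb-\operatorname{pr}M_v\|_\infty\le\tau_0\theta^k .$$

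*Then all clans of level at least $k$ can be found in polynomial time, with high probability, from $O(W^2\log m/(p\theta^{2k}))$ fresh samples.*

The other members of the list may be arbitrary.

### 3.4 Computational complexity

The list grows by the constant factor $(2N+1)^N$ at each of at most $\log_2m$ levels, so Algorithm 1 runs in polynomial time. The exponent is large, and we make no claim that the algorithm is practical.

## 4 Correctness of the partitioning step

In this section $\alpha<1/2$ and the matrix $S$ is exact. We show that a sufficiently good vector for $v$ yields an arbitrarily good one for either child.

Let $Q=\lfloor2/\alpha\rfloor\ge4$ and $q=Q-2$. Then

$$2\theta^Q\ge1>2\theta^{Q+1}. \tag{7}$$

Since $2q+1\ge Q+1$, we also have $2\theta^{2q+1}<1$. As $2\theta^4>1$, we can therefore fix $\gamma>1$ such that, with $\beta=\gamma\theta^2$,

$$\gamma<\sqrt2\,\theta^2,\qquad\beta\le\theta,\qquad2\theta\beta^q<1. \tag{8}$$

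Fix a node $v$ of level $k$. The path from $v$ to a node $u$ goes up $J=J(u)$ edges and then down $D=D(u)$ edges, so $|u|=k+J-D$. At most $2^D$ nodes share a pair $(J,D)$.

The tips with $J(i)=J$ form a clan, which we call the $J$-th *shell*. It is $C_v$ when $J=0$, and otherwise has level $k+J-1$. If $u$ is a proper ancestor of $v$, then $C_u$ is the union of shells $0,\dots,J(u)$. For every other $u$, the clan $C_u$ lies inside shell $J(u)$. Define

$$\|f\|_v=\max_i\frac{|f_i|}{\theta^k\beta^{J(i)}},\qquad\omega_u=\theta^J(\sqrt2\,\theta)^{-D}.$$

The norms of $v$ and of a child of $v$ agree up to constant factors. Note also that $(\operatorname{pr}M_v)_i\asymp\theta^{k+2J(i)}$.

**Definition 3 (probe).** A vector $b$ is a *probe* for $v$ if $\|b\|_\Sigma\le\log m$ and $\|Sb-\operatorname{pr}M_v\|_v\le\tau_1$.

The constant $\tau_1\le\tau_0$ is fixed so small that, for every probe, the weights $w_i=((Sb)_i/\theta^k)^q$ satisfy

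$$w_i\asymp1\ \text{ on }C_v,\qquad|w_i|\lesssim\beta^{qJ(i)}\ \text{ everywhere.} \tag{9}$$

Without noise, one iteration of Algorithm 1 maps $g$ to $Tg=(2\theta^2)^{-k}S(w\circ g)$.

**Theorem 4.1.** *For every $t\ge1$ and $\tau>0$ there is a constant $K$ such that the following holds. Let $b$ be a probe for a node $v$ of level $k\ge K$, and let $v'$ be a child of $v$. Then some $X\in\mathcal H$ satisfies*

$$\|X\|\le K,\qquad\|\operatorname{pr}X\|_v\le K,\qquad\|T^t\operatorname{pr}X-\operatorname{pr}M_{v'}\|_v\le\tau .$$

For the proof we use the self-adjoint operator on $\mathcal H$ given by

$$\mathcal AX=(2\theta^2)^{-k}\sum_iw_i\,\mathbb E[z_iX]\,z_i .$$

It satisfies $\operatorname{pr}(\mathcal AX)=T\operatorname{pr}X$.

**Lemma 4.2.** *For all $X$, $u$ and $f$:*

*(a) $\|\operatorname{pr}X\|_v\lesssim\max_u|X_u|/(\gamma^{J+D}\omega_u)$;*

*(b) $\|\mathcal Ae_u\|\lesssim\omega_u$;*

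*(c) $\|Tf\|_v\lesssim\|f\|_v$.*

*Proof.* (a) Normalize the maximum to $1$, and let $J=J(i)$. Summing (4) over the ancestors of $i$ gives

$$|(\operatorname{pr}X)_i|\lesssim\theta^k\beta^J\sum_{D\ge0}\Big(\frac\gamma{\sqrt2\,\theta^2}\Big)^D+\theta^k\sum_{J'>J}\beta^{J'}\lesssim\theta^k\beta^J .$$

(b) We have $\mathcal Ae_u=(2\theta^2)^{-k}\sum_iw_ia_u(i)z_i$. If $C_u$ lies in one shell, then (3), (8) and (9) bound its norm by a constant times

$$\beta^{qJ}(2\theta^2)^{J-D}=(2\theta\beta^q)^J\,\theta^J(2\theta^2)^{-D}\le\omega_u .$$

If $u$ is a proper ancestor of $v$, summing over shells gives the bound $\theta^J\sum_{J'\le J}(2\theta\beta^q)^{J'}\lesssim\omega_u$.

(c) Let $\|f\|_v=1$. Then $Tf$ is the profile of $X=(2\theta^2)^{-k}\sum_iw_if_iz_i$. In the two cases of (b), $|X_u|$ is at most a constant times $(2\beta^{q+1})^J\theta^J(2\theta)^{-D}$ and $\theta^J\sum_{J'\le J}(2\beta^{q+1})^{J'}$, respectively. Both are $O(\omega_u)$ by (8), so (a) applies. ∎

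*Proof of Theorem 4.1.* We first reach the target with one application of $\mathcal A$. Fix a constant $D_0\ge1$, and let $u$ range over the descendants of $v'$ of level $k-D_0$. For $X^0=\sum_u\lambda_ue_u$ we have $\mathcal AX^0=\sum_ic_iz_i$, where $c_i=(2\theta^2)^{-k}w_i\lambda_ua_u(i)$ on $C_u$. Choose $\lambda_u>0$ so that

$$\sum_{i\in C_u}\big(c_i-(2\theta)^{-(k-1)}\big)S(i,u)=0. \tag{10}$$

By (1) and (9), $\lambda_u\asymp\theta^{D_0}$ and $c_i\asymp(2\theta)^{-k}$ on $C_{v'}$, with constants that do not depend on $D_0$.

By (10), the restriction of $c-(2\theta)^{-(k-1)}\mathbf 1$ to $C_u$ is mapped by $S$ to a vector that vanishes outside $C_u$. Inside $C_u$, this vector is $O(\theta^k(2\theta^2)^{-D_0})$ by (3). For $D_0$ large enough, we therefore have

$$\|\operatorname{pr}(\mathcal AX^0)-\operatorname{pr}M_{v'}\|_v\le\tau/2,\qquad \|X^0\|=O(1).$$

Next, let $\Pi$ project onto the eigenvectors of $\mathcal A$ whose eigenvalues exceed $\mu$ in absolute value. The variable $Y=\mathcal A(I-\Pi)X^0$ satisfies

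$$|Y_u|\le\|X^0\|\min\{\mu,\|\mathcal Ae_u\|\}\lesssim\min\{\mu,\omega_u\}.$$

Since $\gamma>1$, the supremum of $\min\{\mu,\omega_u\}/(\gamma^{J+D}\omega_u)$ over all $J,D\ge0$ tends to $0$ with $\mu$. By Lemma 4.2(a), some constant $\mu>0$ gives $\|\operatorname{pr}Y\|_v\le\tau/2$.

Finally, put $X'=\mathcal A^{-t}\Pi X^0$, inverting on the range of $\Pi$, and $X=\mathcal AX'$. Then $\mathcal A^tX=\mathcal AX^0-Y$, which gives the required approximation. Both $X$ and $X'$ have bounded norm. Moreover $|X_u|\le\|\mathcal Ae_u\|\|X'\|\lesssim\omega_u$, so $\|\operatorname{pr}X\|_v=O(1)$. ∎

## 5 Finite sample guarantees

**Theorem 5.1.** *For every $\varepsilon>0$, there is an algorithm with running time polynomial in $m$ and $n$ that recovers the top split of every radiation, with high probability, from $n=O(m^\varepsilon n_{\rm poly})$ samples.*

**Theorem 5.2.** *With no restriction on running time, $O(n_{\rm stat}\log m)$ samples suffice.*

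For small trees, one eigendecomposition is enough. The following lemma is proved in Appendix B.

**Lemma 5.3.** *If $\alpha<1/2$, the top split can be recovered in polynomial time, with high probability, from $O\big((p^{-1}m^\alpha+p^{-2}m^{2\alpha-1})\log m\big)$ samples.*

The first term dominates when $m\ge m_*$, and the second when $m\le m_*$.

### 5.1 Recovery in polynomial time

We prove Theorem 5.1 in three steps: we fix the parameters, bound the noise in one iteration, and follow one branch of the recursion.

**Step 1: Choice of parameters.** If $n_{\rm poly}\ge m^{-\varepsilon/2}p^{-2}$, apply Lemma 3.1 with $k=0$. Otherwise $\alpha<1/2$, and if $m\le m_*$ we apply Lemma 5.3. In the remaining case, $n_{\rm poly}$ is given by (2). Let $k_0$ be the least integer with

$$2^{(2-\alpha)k_0}\ge m^{1+\varepsilon}/p,\qquad\text{and put}\qquad n_0=\lfloor2^{\alpha k_0}/p\rfloor .$$

Since $\alpha/(2-\alpha)<1/3$, we have $n_0\lesssim m^{\varepsilon/3}n_{\rm poly}\le p^{-2}\le m^2$. If $k_0>h-2$, Lemma 5.3 needs only $O(n_0\log m)$ samples. We may thus assume $k_0\le h-2$.

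Let $k_0\le k\le h$, and put $\Delta_k=(n_0p\theta^{2k})^{1/2}$. This is the signal-to-noise ratio of a single entry of $\hat Sb$ for an ideal probe. We have $\Delta_k\le1$ and $\Delta_k\asymp\theta^{k-k_0}$. By (7) and the choice of $k_0$,

$$\sqrt{mn_0}\;2^{-k}\Delta_k^{-Q}\lesssim\sqrt{mn_0}\;2^{-k_0}\le m^{-\varepsilon/2}. \tag{11}$$

Put $H=2^{h-k_0}$. Then $1\le H\le p2^{(1-\alpha)k_0}$, so $V_k\le2$. From $n_0\lesssim p^{-2}$ we get $2^{\alpha k_0}\lesssim1/p$. Hence

$$H^\alpha\lesssim p^{2\alpha-1},\qquad n_0\theta^{2h}\asymp p^{-1}H^{-\alpha}\gtrsim p^{-2\alpha},\qquad n_0\gtrsim p^{-1}\gtrsim m^{\alpha/2}. \tag{12}$$

For $1\le j\le q+1$, define

$$B_j=2\theta^j\beta^{q+1-j},\qquad F_j=\max_{0\le J\le h-k_0}B_j^J\,(n_0\theta^{2h})^{-(j-1)/2}.$$

By (8), $B_1<1$ and $F_1=1$. By (7), $B_{q+1}<\theta^{-2}$. Thus (12) and $\alpha Q>3/2$ give

$$F_{q+1}\lesssim H^\alpha p^{\alpha q}\lesssim p^{\alpha Q-1}\le p^{1/2}.$$

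For each $J$, the logarithm of the expression defining $F_j$ is affine in $j$. It follows that

$$F_j\lesssim p^{1/(2q)}\qquad(2\le j\le q+1). \tag{13}$$

**Step 2: The noise in one iteration.** Call a random vector $\zeta$ an *$s$-noise* if $\|\langle f,\zeta\rangle\|_{L^P}\lesssim Ps\|f\|_\Sigma$ for all $f$ and all $P\ge2$. By the sub-Gaussian bound of Section 3.1, $(\hat S-S)c$ is a $(\|c\|_\Sigma/\sqrt{n_0})$-noise. Put $s_0=\log m/\sqrt{n_0}$.

**Lemma 5.4.** *There is $\kappa=\kappa(\alpha,\varepsilon)>0$ with the following property. Let $b$ be a probe for a node $v$ of level $k\ge k_0$, and let $\|g\|_v=O(1)$. Suppose that $\hat g-g$ is an $s$-noise, with $s_0\le s\le1$, independent of the matrices in (6). Then the vector $c$ given by (6) satisfies*

$$\mathbb E\|Sc-Tg\|_v\lesssim s+m^{-\kappa},\qquad\mathbb E\|c\|_\Sigma\lesssim1+m^{-\kappa}\sqrt{n_0}\,s .$$

*Proof.* We start with a moment bound. For independent $1$-noises $\zeta^1,\dots,\zeta^j$ and fixed $P$,

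$$\Big\|\sum_if_i\zeta_i^1\cdots\zeta_i^j\Big\|_{L^P}^2\lesssim\sum_{i,i'}f_if_{i'}(\Sigma_{ii'})^j,\qquad\Big\|\,\|f\circ\zeta^1\circ\cdots\circ\zeta^j\|_\Sigma\Big\|_{L^P}^2\lesssim\sum_{i,i'}f_if_{i'}(\Sigma_{ii'})^{j+1}. \tag{14}$$

Both are trivial for $j=0$. The second bound for $j-1$ gives the first for $j$, by conditioning on all noises but one. The first for $j$ gives the second for $j$: write $\|\cdot\|_\Sigma^2$ as a sum of squares of linear forms, and use the triangle inequality in $L^{P/2}$.

If $|f_i|\le1$ and $f$ is supported on a clan of level $l$, then for $j\ge1$,

$$\Big(\sum_{i,i'}f_if_{i'}(\Sigma_{ii'})^j\Big)^{1/2}\lesssim L\big(2^l\theta^{jl}+2^{l/2}p^{-j/2}\big). \tag{15}$$

This follows by summing over the level of the common ancestor of $i$ and $i'$. Here and below $L$ denotes a fixed power of $\log m$. For $j=1$ the sum is geometric, and we may take $L=1$.

Now write $c$ as $(2\theta)^{-k}$ times a product of $q+1$ factors. Each factor is a deterministic vector with entries $O(\beta^{J(i)})$, plus $\theta^{-k}$ times a noise. One of these is an $s$-noise and the others are $s_0$-noises. Expand the product.

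The term with no noise is mapped by $S$ to $Tg$. Since $V_k\le 2$, its $\Sigma$-norm is at most a constant times $\sum_J(2\theta\beta^{q+1})^J=O(1)$.

Consider a term $c'$ with $j\ge1$ noises. The product of their noise levels is at most $ss_0^{j-1}$. The coordinates of $X=\langle c',y\rangle$ are $X_u=\sum_ic'_ia_u(i)$. If $C_u$ lies in one shell, then (14) and (15) with $l=k+J-D$ give

$$\begin{aligned}\|X_u\|_{L^P}&\lesssim Lss_0^{j-1}(2\theta)^{-k}\theta^{l-jk}\beta^{(q+1-j)J}\big(2^l\theta^{jl}+2^{l/2}p^{-j/2}\big)\\&\le Lss_0^{j-1}\,\omega_u\Big(B_j^J\theta^{-(j-1)D}+2^{(J-k)/2}(p\theta^{2k})^{-j/2}\Big).\end{aligned}$$

Using $D\le h$, $J\le h-k$ and (11), we obtain

$$\|X_u\|_{L^P}\lesssim Ls\,\omega_u\,(F_j+m^{-\varepsilon/2}). \tag{16}$$

If $u$ is a proper ancestor of $v$, shell $J'$ contributes the same expression with $(J',0)$ in place of $(J,D)$ inside the last bracket. Summing over $J'\le J$ again gives (16). For $j=1$ these sums are geometric, so $L=1$ throughout.

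By (12) and (13), the right side of (16) is $O(s\omega_u)$ for $j=1$ and $O(m^{-\kappa}\omega_u)$ for $j\ge2$. Choose $P\ge2$ with $\gamma^P>2$. Then $\sum_u\gamma^{-P(J+D)}=O(1)$, and so

$$\mathbb E\max_u\frac{|X_u|}{\gamma^{J+D}\omega_u}\le\Big(\sum_u\frac{\mathbb E|X_u|^P}{\gamma^{P(J+D)}\omega_u^P}\Big)^{1/P}\lesssim s+m^{-\kappa}.$$

Lemma 4.2(a) proves the first claim.

For the second claim, apply the second bound of (14) on each shell, and use (15) with exponent $j+1\le Q$. This gives

$$\mathbb E\|c'\|_\Sigma\lesssim Lss_0^{j-1}\Big(\max_{J\le h-k}B_j^J+\sqrt m\,2^{-k}(p\theta^{2k})^{-(j+1)/2}\Big)\lesssim Ls\big(1+\sqrt{n_0}\,m^{-\varepsilon/2}\big).$$

By (12), this is $O(m^{-\kappa}\sqrt{n_0}\,s)$. ∎

**Step 3: Descending the tree.** Let $t=\lceil4/\kappa\rceil$. Suppose that $\mathcal L_k$ contains a probe $b$ for $v$, and let $v'$ be a child of $v$. We claim that, for a large enough constant $N$, the list $\mathcal L_{k-1}$ contains a probe for $v'$ with conditional probability at least $2^{-\varepsilon/3}$.

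Take $X$ from Theorem 4.1, with a small constant $\tau$. The theorem applies because $k\ge k_0\ge h/2$. Let $\sigma_s$ be an unbiased random rounding, to an adjacent integer, of the value of $X$ in the $s$-th of the $N$ fresh samples. By Chebyshev's inequality, all $|\sigma_s|\le N$ with probability $1-O(1/N)$. In that event the algorithm tries this $\sigma$, so it suffices to analyze this run.

The starting vector $\hat g$ equals $g_0=\operatorname{pr}X$ plus an $s_1$-noise, where $s_1=(K+1)/\sqrt N$. After iteration $r$, conditionally on $c_r$, it equals $g_r=Sc_r$ plus an $s_{r+1}$-noise, where

$$s_{r+1}=\max\{\|c_r\|_\Sigma,\log m\}/\sqrt{n_0}.$$

Apply Lemma 5.4 and Markov's inequality for $r=1,\dots,t$ in turn. With probability as close to $1$ as we wish, once $N$ and $m$ are large,

$$\|g_r-Tg_{r-1}\|_v\le\tau,\qquad s_{r+1}\le\max\{s_0,\,m^{-\kappa/2}s_r\}\qquad(1\le r\le t).$$

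By Lemma 4.2(c), these inequalities keep $\|g_r\|_v$ bounded, so the lemma applies at each iteration.

Since $n_0\lesssim m^2$, our choice of $t$ gives $s_{t+1}=s_0$. In other words, $\|c_t\|_\Sigma\le\log m$. By Lemma 4.2(c) and Theorem 4.1,

$$\|Sc_t-\operatorname{pr}M_{v'}\|_{v'}\le C\tau,$$

where $C$ depends on $t$ but not on $\tau$. Taking $\tau=\tau_1/C$ proves the claim.

The initial vector is a probe for the root. Hence, for each node of level $k_0$, one pass returns a probe with probability at least $2^{-\varepsilon h/3}=m^{-\varepsilon/3}$. The union of $\lceil2m^{\varepsilon/3}\log m\rceil$ independent passes contains a probe for every such node, with high probability. Lemma 3.2 with $W=\log m$ then gives the top split. The total number of samples is $O(m^{\varepsilon/3}n_0\log^3m)=O(m^\varepsilon n_{\rm poly})$. This proves Theorem 5.1. ∎

### 5.2 Recovery with unrestricted computation

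We use the following lemma, proved in Appendix B.

**Lemma 5.5.** *Let $\alpha<1/2$, and let $X=(2\theta)^{-k}\langle c,y\rangle$ with $\|c\|_2=O(2^{k/2})$. If $\max_u|X_u|$ is below a small enough constant, then $\|\operatorname{pr}X\|_\infty\le\tau_0\theta^k$.*

*Proof of Theorem 5.2.* For $\alpha\ge1/2$, use Lemma 3.1 with $k=0$. For $\alpha<1/2$, fix a small $\tau$ and let $k$ be the least integer with $p(2\theta^2)^k\ge\tau^{-2}$. Then $2^k\asymp1/(p\theta^{2k})\asymp m_*$. If $k>h-2$, then $m\lesssim m_*$ and Lemma 5.3 suffices.

Otherwise, consider $M_A$ for all sets $A$ of $2^k$ tips. By (5) and a union bound, $O(2^k\log m)$ samples estimate every distance $\|M_A-M_B\|$ within a factor $2$. Choose a maximal family whose estimated distances all exceed $20\tau$. Its true distances exceed $10\tau$, and every $M_v$ of level $k$ is within $40\tau$ of a member. By Lemma 5.5, the family meets the approximation condition of Lemma 3.2 with $W=O(1)$. It remains to show that it has polynomial size.

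The component of $M_A$ orthogonal to $\mathcal H$ has norm at most $\tau$. Its component along the $e_u$ of level $k-D$ has squared norm at most a constant times

$$\theta^{-2D}4^{-k}\sum_{|u|=k-D}|A\cap C_u|^2\le(2\theta^2)^{-D}.$$

Thus, for a constant $D_0$, the variable $M_A$ is within $2\tau$ of its projection onto the levels $\ge k-D_0$. This projection is the average over $i\in A$ of the projections of $\theta^{-k}z_i$, each of which has norm $O(\theta^{-D_0})$. By Maurey's sampling argument, the average is within $\tau$ of an average of $R=O(\theta^{-2D_0}\tau^{-2})$ of these vectors. Hence $m^R$ balls of radius $3\tau$ cover all the $M_A$, and the family has at most $m^R$ members. ∎

## 6 Lower bounds

In this section the radiation is symmetric, and labels are assigned to tips by a uniformly random bijection $\pi$. Let $\chi=1$ if labels $1$ and $2$ lie on the same side of the top split, and $\chi=-1$ otherwise. We show that even estimating $\chi$ is hard.

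### 6.1 Arbitrary estimators

**Theorem 6.1.** *(a) Every function $f$ of $n$ samples with $|f|\le1$ satisfies*

$$\mathbb E f\chi\lesssim m^{-1}+\sqrt{n\log m/n_{\rm stat}} .$$

*(b) A method that finds the sibling pairs with probability $2/3$ for every labeling needs $n\gtrsim p^{-2}$ samples.*

*Proof.* (a) Measure the information that some observations carry about a state $z$ by $I=\mathbb E\mu^2$, where $\mu$ is the conditional mean of $z$. Crossing an edge of similarity $\sigma$ multiplies $I$ by $\sigma^2$. As in [8], information is subadditive over branches. Indeed, Bayes' rule and symmetry give, for independent copies $\mu_1,\mu_2$ of the conditional means from two branches,

$$1-I=\mathbb E\frac{(1-\mu_1^2)(1-\mu_2^2)}{1-\mu_1^2\mu_2^2}\ge(1-I_1)(1-I_2).$$

The observations below a node of level $l$ therefore carry information at most $\min\{1,p(2\theta^2)^l\}$ about it. The information about $x_i$ in all the other terminal nodes is at most

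$$I_0=p\sum_{l<h}\theta^{2l}\min\{1,p(2\theta^2)^l\}\lesssim\log m/n_{\rm stat}.$$

To see the last bound, note that the terms equal $p^2(2\theta^4)^l$ while $2^l\le m_*$, and decay geometrically afterwards.

The chi-square divergence of the law of one sample from the law in which $x_i$ is an independent fair sign is this information, so it is at most $I_0$. Replace two coordinates by fair signs, one after the other. This shows that exchanging two labels moves the law by $O(\sqrt{I_0})$ in Hellinger distance. For $n$ samples, the total variation distance is therefore $O(\sqrt{nI_0})$.

Now exchange label $1$ with a uniform label from the opposite side. This preserves the law of $\pi$, and it reverses $\chi$ with probability at least $1-2/m$. Hence $\mathbb Ef\chi\lesssim m^{-1}+\sqrt{nI_0}$.

(b) Exchange two non-sibling labels below a node of level $2$. Given the state $z$ of that node, the four observations below it have density $1+\sqrt p\,\theta^2z\sum_ix_i+O(p)$ relative to the uniform law, under both labelings. Both densities are at least $1/16$. The divergence per sample is therefore $O(p^2)$. ∎

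### 6.2 Low-degree polynomials

**Theorem 6.2.** *Let $\alpha<1/2$ and $m>m_*$, and put $\nu=n/n_{\rm poly}$. There is a constant $c_0>0$ such that, if $\nu\le c_0$, every polynomial $f$ of degree at most $\nu^{-c_0}$ in the data satisfies*

$$(\mathbb Ef\chi)^2\lesssim(m^{-2}+\nu^{1/4})\,\mathbb Ef^2 .$$

Thus at $n=m^{-\varepsilon}n_{\rm poly}$, even polynomials of degree $m^{c_0\varepsilon}$ have vanishing correlation with $\chi$.

*Proof.* **Step 1: Revealing one level.** We have $p^2\le np^2\le\nu$. Let $k$ be the largest integer with $p(2\theta)^{2k}/m\le\sqrt\nu$. This ratio equals $p/m$ at $k=0$ and exceeds $1$ at $k=h$, so $0\le k<h$. Moreover $2^{(2-\alpha)k}\asymp\sqrt\nu\,m/p$. Together with (2), this gives

$$np\theta^{2k}\lesssim\sqrt\nu,\qquad p(2\theta)^{2k}/m\le\sqrt\nu,\qquad np^2\le\nu,\qquad p\le\sqrt\nu. \tag{17}$$

We condition throughout on the states of level $k$ in all samples. These are independent of $\pi$. Our bound is uniform in their values, so Jensen's inequality removes the conditioning at the end.

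A *cell* is a pair $(i,s)$ of a label and a sample index. Put $Z_{(i,s)}=z^{(s)}_{\pi(i)}$. For a set $E$ of cells, let $K_E$ be the joint cumulant of $\chi$ and the variables $Z_e$, $e\in E$. We use the following bound of Schramm and Wein [22]:

$$(\mathbb Ef\chi)^2\le\mathbb Ef^2\sum_{|E|\le\deg f}(4p)^{|E|}K_E^2. \tag{18}$$

Here is its short derivation for our model. Each observation equals $Z_e$ with probability $\eta=\sqrt p$, and otherwise equals an independent fair sign. Write $f=\sum_Af_Ax^A$ and $U_E=\sum_{A\supseteq E}f_A\eta^{|A\setminus E|}\mathbb EZ^{A\setminus E}$. Conditioning on the fair signs and applying Jensen's inequality gives $\mathbb Ef^2\ge\sum_E(1-\eta)^{2|E|}U_E^2$. The moment–cumulant formula gives $\mathbb Ef\chi=\sum_E\eta^{|E|}K_EU_E$. Since $\eta\le1/2$, Cauchy–Schwarz yields (18).

The empty set contributes $(m-1)^{-2}$. Fix $E$ with $|E|=r\ge1$. By the law of total cumulance,

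$$K_E=\sum_{\mathcal P}\operatorname{cum}(\chi,\,G_B:B\in\mathcal P), \tag{19}$$

where $G_B$ is the joint cumulant of $(Z_e)_{e\in B}$ given $\pi$. The sum is over partitions $\mathcal P$ of $E$ in which each block lies within one sample.

**Step 2: Bounding the cumulants.** We use the Cartier–Good formula [12]. Take $d$ independent copies of a random vector $(Y_1,\dots,Y_d)$ and a primitive $d$-th root of unity $\varrho$. Then

$$\operatorname{cum}(Y_1,\dots,Y_d)=\frac1d\,\mathbb E\prod_{j=1}^d\sum_{l=1}^d\varrho^lY_j^{(l)}. \tag{20}$$

Suppose that a measure-preserving map of an event to itself cyclically shifts the copies of a nonempty proper subset of the $Y_j$, and fixes the others. It multiplies the product in (20) by a root of unity other than $1$. That event therefore contributes zero.

A singleton block has $|G_B|=\theta^k$. A block of size $d\ge2$ has $G_B=0$ unless its tips lie in one clan of level $k$. In that case,

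$$|G_B|\le d^{3d}\theta^{\operatorname{st}(B)}, \tag{21}$$

where $\operatorname{st}(B)$ is the number of edges in the subtree spanned by its tips. To prove this, cut the subtree at its branching nodes, including its top node, into at most $2d$ paths. Along a path of length $l$, the state is copied with probability $\theta^l$ and is otherwise redrawn. Condition on the set of paths that are redrawn in all $d$ copies. If this set is nonempty, we can shift the copies below one of its paths, and the contribution vanishes. The set is empty with probability at most $d^{2d}\theta^{\operatorname{st}(B)}$, which gives (21).

Next, fix one tip and add $b\ge1$ independent uniform tips. Then

$$\mathbb E\big[\theta^{\operatorname{st}}\,\mathbf 1\{\text{all lie in one clan of level }k\}\big]\le(Cb)^b\,\theta^k\big((2\theta)^k/m\big)^b. \tag{22}$$

Indeed, suppose that their lowest common ancestor has level $l\le k$. The path from it to the fixed tip contributes $\theta^l$. Each new tip attaches to the current subtree at some level $l'\le l$, in at most $b2^{l'}$ ways, and contributes $\theta^{l'}$. So each new tip gives a factor $O(b(2\theta)^l/m)$. The sum over $l$ is geometric and dominated by $l=k$, since $2\theta^2>1$.

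We now apply (20) to a term of (19), using $|\mathcal P|+1$ copies of $\pi$. The term involves at most $r+2$ labels, including $1$ and $2$. In each copy, give each of these labels an independent uniform list of $r+2$ distinct tips. Process the labels in a fixed order, assigning to each the first unused tip on its list. This generates $\pi$ on these labels with the correct law.

Say that two labels *collide* if some list of one and some list of the other share a tip. Form a graph that joins colliding labels, labels in a common block, and the labels $1$ and $2$. Consider the event that the labels not connected to $1$ form a given nonempty set. Shifting the copies of their lists preserves this event. It shifts the variables $G_B$ on these labels, and fixes $\chi$ and all other $G_B$. Hence only the event that the graph is connected contributes.

A connected graph can be explored from $\{1,2\}$ by steps of two kinds:

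- A step may add one label that collides with a label already reached.
- A step may add the $b\ge1$ unreached labels of a block that contains a reached label. We call such a block *exploring*.

Take a union bound over the $(2r)^{O(r)}$ possible explorations. For an exploring block, keep in (21) only one reached label and the new labels, and sum over the list entries they might receive. Bound the other blocks of size $d\ge2$ by $d^{3d}$. Then integrate out the lists in reverse order of exploration, using (22). Each collision has probability at most $(2r)^{O(1)}/m$. We obtain

$$|K_E|\le(2r)^{O(r)}\max_{\mathcal P,\ \text{exploration}}\ \theta^{k\cdot\#\text{singletons}}\;m^{-\#\text{collision steps}}\prod_{B\text{ exploring}}\theta^k\big((2\theta)^k/m\big)^{b(B)}. \tag{23}$$

**Step 3: Summation.** Up to the names of labels and samples, there are $(2r)^{O(r)}$ choices of $E$, $\mathcal P$ and the exploration. Naming costs a factor $m$ for each label other than $1$ and $2$, and at most $n$ for each block. Multiply these factors by $p^r$ and by the square of (23). Each collision step then contributes $1/m\le1$. By (17), a block of size $d$ contributes $O(\nu^{d/2})$ in every case:

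- A singleton contributes $np\theta^{2k}$.
- An exploring block contributes $np\theta^{2k}\cdot(p(2\theta)^{2k}/m)^b\cdot p^{d-1-b}$.
- Any other block contributes $np^2\cdot p^{d-2}$.

The sum in (18) is therefore at most

$$(m-1)^{-2}+\sum_{1\le r\le\nu^{-c_0}}\big((2r)^C\sqrt\nu\,\big)^r\lesssim m^{-2}+\nu^{1/4},$$

provided $c_0$ is small enough. ∎

### 6.3 Comparison of sample complexity

For the symmetric radiation, the guarantee for the STDR partitioning step [1, Theorem 5.1] asks for at least order $m^{2+2\alpha}p^{-2}$ samples. The depth-based bound of [7] is of order $m^{2\alpha}p^{-2}\log m$. By Theorem 6.1(b), no method that recovers the whole tree can go below order $p^{-2}$, and this includes the methods of [17, 5, 20, 21].

For $\alpha\ge1/2$, the top split is no easier than the whole tree, up to logarithmic factors. For $\alpha<1/2$ and $m=m_*$, it can be found in polynomial time from about $p^{-1/(1-\alpha)}$ samples. When the internal edges are short, this is close to the square root of the bottom-up requirement.

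Beyond $m_*$, the value $n_{\rm stat}$ stays constant while $n_{\rm poly}$ rises, returning to $p^{-2}$ at $m=p^{-2(1-\alpha)/\alpha}$. For example, take $\alpha=1/4$ and $m=p^{-4}$. Lemma 5.3 and the bottom-up algorithm both use about $p^{-2}$ samples. Algorithm 1 uses about $p^{-12/7}$, which is optimal for low-degree polynomials. Exhaustive search uses about $p^{-4/3}$.

The upper bounds extend to the four-state Jukes–Cantor model by merging the states into two pairs, with copying probabilities in the role of similarities. Our proofs rely on the regular growth in (1), and the corresponding exponents for unbalanced trees remain open.

## Appendix A Supplementary proofs for Section 3

Let $C_u$ be a clan with $i,j\in C_u$ and $i',j'\notin C_u$. The matrix $S(C_u,C_u^c)$ has rank one [14]. We also have

$$S(i,j')S(i',j)\le\xi^2S(i,j)S(i',j'). \tag{24}$$

Indeed, the left side equals $S(i,u)S(u,j)\cdot S(u,u^+)^2\cdot S(i',u^+)S(u^+,j')$.

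*Proof of Lemma 3.1.* For distinct nodes of level $k$, let $G(u,w)=\mathbb EM_uM_w$. This is $O(1)$, and it is $\asymp1$ for siblings. Consider the minors

$$G(u,w)G(u',w')-G(u,w')G(u',w),\qquad w,w'\notin\{u,u'\}.$$

If $u$ and $u'$ are siblings, all of them vanish. Otherwise, let $w$ and $w'$ be the siblings of $u$ and $u'$. By (24), this minor is at least $(1-\xi^2)G(u,w)G(u',w')\gtrsim1$. By (5), $O(V_k^2\log m)$ samples estimate every $G(u,w)$ within any fixed constant, which identifies the siblings. Since $V_k$ decreases in $k$, the same samples serve for all higher levels. ∎

*Proof of Lemma 3.2.* We first build a family of sets that contains all clans of level $k$. Let $v,v'$ be siblings of level $k$ with parent $w$. Put

$$\lambda=\frac{\mathbb Ez_wM_v}{\mathbb Ez_wM_{v'}}\asymp1,\qquad f=\operatorname{pr}(M_v-\lambda M_{v'}).$$

The vector $f$ vanishes outside $C_w$. For $i\in C_v$,

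$$\lambda(\operatorname{pr}M_{v'})_i=S(i,w)\,\mathbb Ez_wM_v\le\xi^2(\operatorname{pr}M_v)_i .$$

Hence $f_i\ge c_1\theta^k$ on $C_v$, for a constant $c_1>0$. By symmetry, $f_i\le0$ on $C_{v'}$.

For all $b,b'$ in the list and all $\lambda'$ in a fixed fine grid, form the set

$$\{i:\ (\hat S(b-\lambda'b'))_i>c_1\theta^k/2\}.$$

Keep the sets of size $2^k$. For the vectors that approximate $M_v$ and $M_{v'}$, (5) bounds the entrywise sampling error by $O(W\sqrt{\log m/(np)})$. This is a small multiple of $\theta^k$. If $\tau_0$ is small, the resulting family $\mathcal F$ contains every clan of level $k$.

Next we discard the other sets, using a fresh block. For $A\in\mathcal F$, define the matrix

$$R_A(i,B)=(2\theta^2)^{-k}\sum_{j\in B\setminus A}S(i,j),\qquad i\in A,\ B\in\mathcal F.$$

Its entries are $O(1)$ by (3). By (5), they are all estimated within $O(\sqrt{V_k\log m/(np\theta^{2k})})$, which is a small constant. If $A$ is a clan of level $k$, then $R_A$ has rank at most one.

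Otherwise, $A$ contains tips $i\in C_u$ and $i'\in C_{u'}$ from two different clans of level $k$. At most one clan of that level has more than half of its tips in $A$, and we may assume that $C_u$ is not this clan. Among the four nodes of level $k$ below the grandparent of $u'$, choose $u''\ne u$ whose clan also has at most half of its tips in $A$. Then $R_A(i,C_u)\gtrsim1$ and $R_A(i',C_{u''})\gtrsim1$. By (24), the corresponding $2\times2$ minor is $\gtrsim1$.

Testing all minors thus keeps exactly the clans of level $k$. Since $V_k\le2/(p\theta^{2k})$, the sample size also suffices for Lemma 3.1. ∎

## Appendix B Auxiliary lemmas for Section 5

*Proof of Lemma 5.5.* Let $\tau=\max_u|X_u|$. For $|u|=k-D$, Cauchy–Schwarz gives $|X_u|\lesssim(\sqrt2\,\theta)^{-D}$. By (4),

$$\|\operatorname{pr}X\|_\infty\lesssim\theta^k\Big(\tau+\sum_{D\ge0}\theta^{-D}\min\{\tau,(\sqrt2\,\theta)^{-D}\}\Big).$$

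Since $\sqrt2\,\theta^2>1$, the bracket tends to $0$ with $\tau$. ∎

*Proof of Lemma 5.3.* Put $\lambda=(2\theta^2)^h$. By (3), $\|S\|\lesssim\lambda$ and $\|\Sigma\|\lesssim\lambda V_h$. Since $2\theta^4>1$, we also have $\|S\|_F^2\lesssim m\sum_{l\le h}(2\theta^4)^l\lesssim\lambda^2$.

We use the covariance bound of Koltchinskii and Lounici [15]. Suppose that every linear form of a centered vector has sub-Gaussian norm at most a constant times its $L^2$ norm, and let $r=\operatorname{tr}\Sigma/\|\Sigma\|$. Then for $L\ge1$ and $n\ge r+L$, the sample covariance has spectral norm error $O(\|\Sigma\|\sqrt{(r+L)/n})$ with probability at least $1-e^{-L}$.

Here $\operatorname{tr}\Sigma=m/p$. Thus, for any fixed $\tau$, we have $\|\hat S-S\|\le\tau^2\lambda$ with high probability once $n$ is a large multiple of

$$\frac{V_h\log m}{p\theta^{2h}}=(p^{-1}m^\alpha+p^{-2}m^{2\alpha-1})\log m .$$

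Let $\Pi$ project onto the eigenvectors of $\hat S$ with eigenvalues above $2\tau^2\lambda$. By Weyl's inequality and the Frobenius bound, its rank is $O(\tau^{-4})$. Take a $\tau\sqrt m$-net of the ball of radius $\sqrt m$ in its range. This net has constant size.

Let $v$ have level $k=h-2$, and let $b$ be the net point nearest to $\Pi\mathbf 1_{C_v}$. Then $c=b-\mathbf 1_{C_v}$ satisfies

$$\|c\|_2\lesssim\sqrt m,\qquad c^TSc\lesssim\tau^2\lambda m\asymp\tau^2(2\theta)^{2k}.$$

All coordinates $X_u$ of $X=(2\theta)^{-k}\langle c,y\rangle$ are therefore $O(\tau)$. By Lemma 5.5, the net scaled by $(2\theta)^{-k}$ satisfies the hypothesis of Lemma 3.2 with $W^2=O(V_h)$. That lemma requires the same order of samples. ∎
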